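\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\w{{\bf w}}\def\x{{\bf x}}\def\z{{\bf z}}\def\a{{\bf a}}
\def\n{{\bf n}}\def\bo{{\bf o}}\def\I{{\bf I}}\def\A{{\bf A}}
\def\bmu{\boldsymbol{\mu}}
\def\eps{\varepsilon}\def\Cov{{\rm Cov}}\def\cR{{\cal R}}

\title{When All ReLU Units Die:\\ A Critical Width for Error Backpropagation with Uncentered Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rectified linear units (ReLUs) often stop responding during training, particularly when their inputs are not centered. We prove that this can happen to an entire layer, without gradient noise or large steps, and we locate the width at which the behavior changes. We consider a randomly initialized two-layer network with $N\approx L^\nu$ hidden units, $0<\nu<1/2$, and output scaling $N^{-1/2}$. Both layers follow the gradient flow of the mean-squared error. The input is an $L$-dimensional Gaussian vector with identity covariance and a mean of squared norm $\kappa L$, $\kappa>1$, and the target is a linear function with zero mean. As $L\to\infty$, the critical width is $L^{1/(1+\kappa)}$. Below it, the activation probability of every unit decays as $1/t$, and the network needs time $\exp(L^{\gamma+o(1)})$ to outperform the zero output, where $\gamma=\min\{(1-\nu)/2,\,1-\nu(1+\kappa)\}$. Above it, this time is polynomial in $L$. Even there, starting every unit with activation probability exactly $1/2$, by drawing its weights orthogonally to the mean, brings back a stretched-exponential delay.
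\end{abstract}

\section{Introduction}

Many neural networks used in machine learning are built from rectified linear units, or ReLUs. The $i$th unit of a layer with input vector $\x$ computes
\begin{equation}
y_i=\w_i^T\x+b_i,\qquad f(y_i)=\max(0,y_i),
\end{equation}
where $\w_i$ is its weight vector and $b_i$ its bias. Error backpropagation adjusts a unit only on patterns with $y_i>0$. A unit whose activation probability $\Pr[y_i>0]$ becomes tiny therefore almost stops adapting, and is said to die.

Douglas and Yu \cite{DY} observed falling activation probabilities in deep networks. For a local model of one unit with a nonzero-mean Gaussian input and a linear target, they showed that most modes converge at a rate proportional to $\Pr[y>0]$. This describes the cost of a small activation probability, but not how training produces one. Units can be dead at initialization, because of depth \cite{Lu} or an input offset \cite{Simon}, and gradient descent can fail on a single biased unit \cite{VYS}. It is shown in \cite{Li,Shv} that the expected gradient at initialization pushes activations downward; see also the ``self term'' studied in \cite{NK}. This push is the force at work below, and it is amplified by the large eigenvalue that an input mean creates \cite{LKS}. The experiments in \cite{Norton} link input offsets to units that die during training and to long delays in learning. By contrast, for centered Gaussian inputs, two units with small initial weights and opposite output signs learn a linear target at a linear rate \cite{TXS}. Exponential training times are known for deep linear chains \cite{Shamir}, where the cause is depth.

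This paper follows a whole layer through its death and recovery. The network output and the cost are
\begin{equation}
\hat d=\frac1{\sqrt N}\sum_{i=1}^N v_if(y_i),\qquad J=\tfrac12E\{e^2\},\qquad e=d-\hat d,
\end{equation}
with the scaling of \cite{Du}. All weights follow the small-step-size limit of error backpropagation,
\begin{equation}\label{flow}
\dot\w_i=\frac{v_i}{\sqrt N}E\{eu_i\x\},\qquad
\dot b_i=\frac{v_i}{\sqrt N}E\{eu_i\},\qquad
\dot v_i=\frac{1}{\sqrt N}E\{ef(y_i)\},
\end{equation}
where $u_i$ is the indicator of $y_i>0$. We use the Gaussian signal model of \cite{DY} in high dimension $L$, with a mean of squared norm $\kappa L$, a zero-mean linear target, and $N\approx L^\nu$, $0<\nu<1/2$. For $\kappa>1$, we obtain the following conclusions.
\begin{enumerate}
\item A randomly initialized layer with $\nu<1/(1+\kappa)$ dies completely. It remains worse than the zero output for a stretched-exponential time, whose exponent we determine.
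\item A randomly initialized layer with $\nu>1/(1+\kappa)$ outperforms the zero output in polynomial time. It owes this to a few units that start out almost always active.
\end{enumerate}
The death of the layer is proved under deterministic conditions on the initial weights, and for every $\kappa>0$.

\section{Asymptotic Evaluations}

Fix $\kappa>0$ and $0<\nu<1/2$. Let $N=\lceil L^\nu\rceil$, let $L\to\infty$, and assume that
\begin{equation}
\x\sim{\cal N}(\bmu,\I_L),\qquad \|\bmu\|^2=\kappa L,\qquad d=\a^T\x,\qquad \|\a\|=1,\qquad \a^T\bmu=0 .
\end{equation}
Two units can represent this target exactly. The zero output has cost $1/2$, and we define the \emph{escape time} as
\[
T=\inf\{t\ge0: J(t)<1/2\}.
\]

In the \emph{random initialization}, the $\w_i$ are uniform on the unit sphere and the $v_i$ are uniform on $\{-1,1\}$, all independently, and $b_i=0$. More generally, for a constant $\kappa_0\ge1$, call an initialization \emph{$\kappa_0$-admissible} if $\|\w_i\|=|v_i|=1$, $b_i=0$, $J(0)\le\log L$, and, for all $i\ne j$,
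\begin{equation}
|\w_i^T\w_j|\le\frac{\log L}{\sqrt L},\qquad |\a^T\w_i|\le\frac{\log L}{\sqrt L},\qquad |\bmu^T\w_i|\le\sqrt{2\kappa_0\log N}.
\end{equation}
The random initialization is $\max(\kappa,1)$-admissible with probability tending to one. This follows from union bounds for the inner products and Markov's inequality for $J(0)$. Define
\begin{equation}
\gamma(\kappa_0)=\min\Big\{\frac{1-\nu}2,\;1-\nu(1+\kappa_0)\Big\}.
\end{equation}

\begin{theorem}[Death of the layer]\label{t1}
Let $\kappa>0$, $\kappa_0\ge1$, $0<\nu<1/(1+\kappa_0)$, and $0<\gamma'<\gamma(\kappa_0)$. For large $L$ and every $\kappa_0$-admissible initialization, $T>\exp(L^{\gamma'})$. Moreover,
\begin{equation}\label{law}
\Pr[y_i>0]=(1+o(1))\frac{N}{\|\bmu\|^2\,t}
\end{equation}
uniformly over all units and all $1\le t\le\exp(L^{\gamma'})$.
\end{theorem}

\begin{theorem}[Critical width]\label{t2}
Let $\kappa>1$ and $0<\nu<1/2$, and use the random initialization.
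\begin{enumerate}
\item[(a)] If $\nu<1/(1+\kappa)$, then $\log\log T/\log L\to\gamma(\kappa)$ in probability.
\item[(b)] If $\nu>1/(1+\kappa)$, then there is a constant $K=K(\kappa,\nu)$ such that $T\le L^K$ with probability tending to one.
\end{enumerate}
\end{theorem}

As an illustration, the mean vector simulated in \cite{DY} has $\kappa=1.6$, for which the critical exponent is $5/13$. The values $\nu=0.1,\,0.2,\,0.3,\,0.35$ give $\gamma=0.45,\,0.40,\,0.22,\,0.09$.

Suppose that the $\w_i$ are instead drawn uniformly from the unit vectors orthogonal to $\bmu$. Every unit then starts with $\Pr[y_i>0]=1/2$. With probability tending to one, this initialization is $1$-admissible, so Theorem~\ref{t1} applies for all $\nu<1/2$. Throughout the range of Theorem~\ref{t2}(b), this change therefore turns a polynomial escape time into one that is at least stretched-exponential.

The exponents have a simple informal explanation. At first, each unit contributes only unwanted variance. The input mean lets the unit remove this variance, by switching off, about $L/N$ times faster than it can align with the target. A unit with alignment $\zeta$, in the normalization used below, sinks until $\log(1/\Pr[y>0])$ is of order $1/\zeta$. Typical units have $\zeta$ of order $\sqrt{N/L}$. The most active initial units resist for a time of about $N^{1+\kappa}/L$ and acquire that much alignment. The main difficulty in the proof is that all units are strongly coupled through the mean error $E\{e\}$.

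\section{Statistical Analysis}

In this section, we derive evolutionary equations for the units, show that the layer shuts off, determine how long its most active units survive, and then bound the escape time. The symbols $C,c$ denote positive constants independent of $L$. A bar denotes a root mean square over the units, as in $\bar h=(N^{-1}\sum_i h_i^2)^{1/2}$. The initialization is always admissible.

\subsection{Evolutionary equations}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $R(h)$ and $V(h)$ be the mean and variance of $f(y)$ for $y\sim{\cal N}(h,1)$, and set
\[
\psi=\frac{R(1-\Phi)}{\Phi},\qquad H(h)=h-\int_h^\infty\Big(\frac1{\Phi}-1\Big),\qquad \chi=\psi\circ H^{-1},\qquad \cR=R\circ H^{-1}.
\]
Thus $H'=1/\Phi$. Write $k=\max(1,-h)$. As $h\to-\infty$,
\[
E\{y^j1_{y>0}\}=\varphi(h)k^{-j-1}\big(j!-(j+2)!/(2k^2)+O(k^{-4})\big),\qquad j=0,1,2,
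\]
and hence
\begin{equation}\label{tail}
\varphi/\Phi\sim k,\qquad R/\Phi\sim\psi\sim1/k,\qquad V\sim2\Phi/k^2,\qquad -H\sim1/\varphi .
\end{equation}
The same expansion gives $1-R\varphi/\Phi^2\sim k^{-2}$ and $R\psi-V/2\sim\Phi/k^4$. The first of these quantities is the variance of $y$ given $y>0$. For all $h$, we therefore have
\begin{equation}\label{margin}
V\le C\Phi,\qquad c\Phi/k^2\le\Phi-R\varphi/\Phi\le\Phi,\qquad V/2-R\psi\le C\Phi^2-c\Phi/k^4 .
\end{equation}
The function $\chi$ is positive, bounded, and Lipschitz, and $\chi(Y)\sim\varphi(Y)$ as $Y\to\infty$. For $Y\le0$, we have $\chi(Y)\ge c/\sqrt{\log(2+|Y|)}$ and $\cR(Y)\le C/(1+|Y|)$. For $Y\ge0$, we have $Y\le\cR(Y)\le Y+C$.

Put $M=\|\bmu\|$, $\Omega=M^2/N$, $\z=\x-\bmu$, $s_i=\|\w_i\|$, and
\[
\n_i=\frac{\w_i}{s_i},\quad \alpha_i=\bmu^T\n_i,\quad \beta_i=\frac{b_i}{s_i},\quad h_i=\alpha_i+\beta_i,\quad \sigma_i={\rm sgn}\,v_i,\quad q_i=|v_i|s_i,\quad \lambda_i=\frac{|v_i|}{s_i}.
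\]
The flow (\ref{flow}) conserves $v_i^2-s_i^2-b_i^2=0$, as in \cite{DHL}. Hence $\lambda_i=(1+\beta_i^2)^{1/2}$ and $\sigma_i$ is constant. We call $h_i$ the \emph{height} of the unit. A subscript $i$ on $\varphi,R,V,\psi,k$ means evaluation at $h_i$. Further, define
\begin{gather*}
p_i=\Phi(h_i)=\Pr[y_i>0],\qquad Y_i=H(h_i),\qquad \tau_i=\int_0^tp_i\,dt',\qquad \zeta_i=\sigma_i\sqrt N\,\a^T\n_i,\\
c_{ij}=\n_i^T\n_j,\qquad r_i=\sum_{j\ne i}|c_{ij}|,\qquad p_{ij}=E\{u_iu_j\},\qquad f_i=f(\n_i^T\z+h_i),\\
m=\sqrt N E\{e\}=-\sum_i\sigma_iq_iR_i,\qquad \Delta=J-\tfrac12,\qquad g=\|\nabla J\|.
\end{gather*}
Since $\dot J=-g^2$, we have $m^2\le2N\log L$. Let $G_i=\sigma_i\sqrt NE\{eu_i\}$ and $B_i=\sigma_i\sqrt NE\{ef_i\}$. Direct evaluation gives
\begin{align}
N\Delta&=\tfrac12m^2+\sum_i\big(\tfrac12q_i^2V_i-q_i\zeta_ip_i\big)+\tfrac12\sum_{i\ne j}\sigma_i\sigma_jq_iq_j\Cov(f_i,f_j),\label{cost}\\
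G_i&=\sigma_ip_im+\zeta_i\varphi_i-q_ip_i\psi_i-\sum_{j\ne i}\sigma_i\sigma_jq_j\Cov(u_i,f_j),\label{G}\\
B_i&=\sigma_iR_im+\zeta_ip_i-q_iV_i-\sum_{j\ne i}\sigma_i\sigma_jq_j\Cov(f_i,f_j).\label{B}
\end{align}
Differentiating the covariances with respect to the correlation (Price's theorem \cite{Price}) yields
\begin{equation}\label{price}
\Cov(u_i,f_j)=\varphi_i\int_0^{c_{ij}}\Phi\Big(\frac{h_j-\rho h_i}{\sqrt{1-\rho^2}}\Big)d\rho,\qquad
\Cov(f_i,f_j)=\int_0^{c_{ij}}p_{ij}(\rho)\,d\rho,
\end{equation}
where $p_{ij}(\rho)\le\min(p_i,p_j)$ is the joint activation probability at correlation $\rho$. Finally, (\ref{flow}) and Gaussian integration by parts give
\begin{gather}
\dot\n_i=\frac{\lambda_i}N(\I-\n_i\n_i^T)\Big(G_i\bmu+\sigma_i\sqrt Np_i\a-\sum_{j\ne i}\sigma_i\sigma_jq_jp_{ij}\n_j\Big),\label{n}\\
\dot b_i=\frac{|v_i|G_i}N,\qquad \dot\beta_i=\frac{\lambda_i}N(\lambda_i^2G_i-\beta_iB_i),\qquad
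\frac{\dot q_i}{q_i}=\frac{(\lambda_i+\lambda_i^{-1})B_i-\lambda_i\beta_iG_i}N.\label{q}
\end{gather}

Let $\eps=L^{-c_0}$, where $0<c_0<\min(1/12,1/2-\nu)$ will be decreased as needed. Call the trajectory \emph{regular} up to time $t$ if, on $[0,t]$ and for all $i$,
\begin{equation}\label{reg}
|q_i-1|\le\eps,\qquad|\beta_i|\le\eps,\qquad\bar h\le\eps\sqrt\Omega,\qquad\bar\tau\le\eps .
\end{equation}

\begin{lemma}\label{l1}
The following estimates hold on a regular trajectory.
\begin{enumerate}
\item[(i)] $\zeta_i=(1+O(\eps))\zeta_i(0)+(1+O(\eps))\tau_i$.
\item[(ii)] $c_{ij}=O(\eps)$ for $i\neq j$, and $\sum_{j\ne i}|c_{ij}-\alpha_i\alpha_j/M^2|\le C\eps(1+\tau_i)$. Consequently, $r_i\le C\eps(1+\tau_i+|h_i|/\sqrt\Omega)$.
\item[(iii)] $\dot Y_i=\Omega_iG_i/p_i+O(1+\bar h)$, where $\Omega_i=\lambda_i(\Omega+(\lambda_i^2-\alpha_i^2)/N)=(1+O(\eps^2))\Omega$. Also, $k_i^2\le C\log(L+t)$.
\item[(iv)] $\bar G\le C(g+\bar p)/\sqrt\Omega$.
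\item[(v)] $\bar p\le Cg$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection orthogonal to $\bmu$. By (\ref{reg}), $\|\Pi\n_i\|^2=1-\alpha_i^2/M^2=1-O(\eps^2)$. Apply $\Pi$ to (\ref{n}). The term $-\n_i\n_i^T$ contributes a multiple of $\Pi\n_i$, which we remove with a scalar integrating factor $\vartheta_i$, $\vartheta_i(0)=1$. Then $\bo_i=\vartheta_i\Pi\n_i$ satisfies
\[
\dot\bo_i=\frac{\vartheta_i\lambda_i\sigma_ip_i}{\sqrt N}\a+\sum_{j\ne i}A_{ij}\bo_j,\qquad
A_{ij}=-\frac{\vartheta_i\lambda_i\sigma_i\sigma_jq_jp_{ij}}{\vartheta_jN}.
\]
While all $\vartheta_i\in[1/2,2]$, we have $|A_{ij}|\le C\min(p_i,p_j)/N$. Hence $\|\bo_i-\bo_i(0)\|\le C(\tau_i/\sqrt N+\bar\tau)\le C\eps$. Comparing norms gives $\vartheta_i=1+O(\eps)$, so the restriction on $\vartheta_i$ is never reached.

The component $\tilde\zeta_i=\vartheta_i\zeta_i$ has derivative $p_i(\vartheta_i\lambda_i+O(N^{-1}\sum_j|\tilde\zeta_j|))$. The average in this expression starts below $\eps$. While it is below one, it grows by at most $C\bar\tau$. It is therefore $O(\eps)$, which proves (i).

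The components of the $\bo_i$ orthogonal to $\a$ solve the homogeneous system. The largest absolute row and column sums of $(A_{ij})$ are at most $CN^{-1}\sum_jp_j$, whose time integral is $O(\eps)$. The propagator and its transpose are thus within $O(\eps)$ of the identity in the maximum-row-sum norm. So is the initial Gram matrix of these components, because $N\log L/\sqrt L\le\eps$. The same then holds for their Gram matrix at later times. Adding the contributions $\sigma_i\sigma_j\zeta_i\zeta_j/N$ and $\alpha_i\alpha_j/M^2$ of the remaining two directions proves (ii).

Equations (\ref{n}) and (\ref{q}) give
\[
\dot h_i=\Omega_iG_i-\frac{\lambda_i}N\Big(p_i\zeta_i\alpha_i+\beta_iB_i+\sum_{j\ne i}\sigma_i\sigma_jq_jp_{ij}(\alpha_j-\alpha_ic_{ij})\Big).
\]
Here $|\zeta_i|$, $r_i$, and $|\beta_im|$ are $O(\sqrt N)$, while $|h_i|\le\sqrt N\bar h$ and $R_i\le Cp_i(1+|h_i|)$. The second term is therefore $p_iO(1+\bar h)$, which is the equation in (iii). It implies $|\dot Y_i|\le L^3$, and (\ref{tail}) then bounds $k_i$. Since $\sum_i\dot h_i^2\le CM^2g^2$, it also gives (iv).

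For (v), let $\a_i=\a-(\a^T\n_i)\Pi\n_i/\|\Pi\n_i\|^2$. This vector has norm at most one and is orthogonal to $\bmu$ and $\n_i$. By (i) and (ii), $\a_i^T\a=1-O(\eps^2)$ and $\sum_{j\ne i}|\a_i^T\n_j|\le C\eps\sqrt N$. Thus (\ref{n}) gives $|\a_i^T\dot\n_i|\ge cp_i/\sqrt N$. Now use $g^2\ge c\sum_i\|\dot\n_i\|^2$.
\end{proof}

By (ii), the weight vectors of a regular trajectory stay away from zero and from being parallel. The vector field (\ref{flow}) is smooth there, so the solution is well defined on every interval used below.

Let $\Lambda=\int_0^tg\,dt'\le\sqrt{t\log L}$ be the length of the trajectory. While the trajectory is regular,
\begin{equation}\label{length}
|q_i-1|+|\beta_i|\le C\Lambda,\qquad \bar h\le C(\sqrt{\log L}+\Lambda\sqrt\Omega),\qquad\bar\tau\le\min(t,C\Lambda).
\end{equation}
Regularity therefore cannot end while $\Lambda=o(\eps)$. In particular, it holds up to time $\eps^3$.

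The equations simplify at early times and again when all units are nearly silent. From now on, a prime denotes differentiation in the fast time $\theta=\Omega t$.

\begin{lemma}\label{l2}
On a regular trajectory with $t\le1$ and $\bar h\le\log L$,
\begin{equation}\label{fast}
Y_i'=\sigma_im-(1+\eta_i)\chi(Y_i)+\xi_i,
\end{equation}
where $|\eta_i|\le C(\eps+t)\log L$ and
\[
\Omega|\xi_i|\le C\Big(1+\bar h+\frac{(\log L+h_i^2)|m|}N\Big),\qquad
\Omega|q_i'|\le\frac{Cp_i(1+|h_i|)(1+|m|)}N .
\]
\end{lemma}

\begin{proof}
We have $|h_i|\le\sqrt N\log L\le\sqrt\Omega$, so $r_i\le C\eps$. Also $|\zeta_i|\le C(\eps+t)$ and $\varphi_i/(p_i\psi_i)\le Ck_i^2\le C\log L$. Inserting these bounds into (\ref{G}) and (\ref{price}) gives the bound on $\eta_i$. Lemma~\ref{l1}(iv) gives $|\dot b_i|\le C(g+1)/M$, so $\beta_i^2\le C\log L/M^2$. Hence $|\Omega_i-\Omega|\le C(\log L+h_i^2)/N$, which together with Lemma~\ref{l1}(iii) bounds $\xi_i$. The last bound follows from (\ref{G}), (\ref{B}), and (\ref{q}).
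\end{proof}

\begin{lemma}\label{l3}
On a regular trajectory, suppose that all $\tau_i\le1$ and that
\[
k_{\min}\to\infty,\qquad k_{\max}^2\le\min(k_{\min}^2/\eps,\;\eps^3\Omega),\qquad k_{\max}\sum_jR_j\to0 .
\]
Then $|\dot q_i|+|\dot\beta_i|\le Cp_i(1+|\zeta_i|k_i)$, and
\begin{equation}\label{deep}
\frac{d}{dt}\frac1{p_i}=\frac{d}{d\tau_i}\log\frac1{p_i}=\Omega\big[1+o(1)-(1+o(1))\zeta_ik_i^2\big].
\end{equation}
\end{lemma}

\begin{proof}
We have $r_i\le C\eps$, so the argument of $\Phi$ in (\ref{price}) is at most $-k_{\min}/2$. The sum in (\ref{G}), divided by $p_i$, is thus $O(\eps k_i\Phi(-k_{\min}/2))=o(1/k_i)$. Also $m=o(1/k_i)$ and $1+\bar h=o(\Omega/k_i)$. Now use $d(1/p_i)/dt=-(\varphi_i/p_i)\dot Y_i$, Lemma~\ref{l1}(iii), and (\ref{tail}). The other bound follows from (\ref{q}).
\end{proof}

\subsection{Death of the layer}

In this subsection, the assumptions of Theorem~\ref{t1} hold, $\gamma=\gamma(\kappa_0)$, $c_0\le\gamma/10$, and $0<\delta<c_0/5$ is fixed.

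\begin{lemma}\label{l4}
There is a time $t_0=O(L^{-\gamma+\delta})$ at which $\sum_ip_i\le L^{-\delta/4}$ and $\max_i1/p_i=o(\Omega)$.
\end{lemma}

\begin{proof}
Let $\Theta=N^{\kappa_0}L^\delta$. Since $\Theta/\Omega=O(L^{-\gamma+\delta})\le\eps^3$, the trajectory is regular for $\theta\le\Theta$. Define
\[
\Psi=\sum_iq_i\phi(Y_i),\qquad \phi(Y)=\int_0^Y\cR .
\]
We have $\max(Y_i,0)^2/2-C\log L\le\phi(Y_i)\le C(1+h_i^2)$ and $\Psi(0)\le CN\log L$. While $\bar h\le\log L$, Lemma~\ref{l2} and the identity $\sum_i\sigma_iq_i\cR(Y_i)=-m$ give
\[
\Psi'\le-m^2+\frac{CN\log^3L}{\Omega}(1+|m|)\le-\frac{m^2}2+\frac{CN\log^3L}{\Omega}.
\]
Here we used $N\log^3L=o(\Omega)$. Integration gives $\bar h\le C\sqrt{\log L}$, so the restriction on $\bar h$ is never reached. It also gives the first of the following bounds, and the second follows by Cauchy--Schwarz:
\begin{equation}\label{m2}
\int_0^\Theta m^2\,d\theta\le CN\log L,\qquad \int_0^\Theta|\xi_i|\,d\theta=o(1).
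\end{equation}

Take units $i,j$ of opposite signs. The mean error cancels from the equation for $U=Y_i+Y_j$:
\[
U'\le-\tfrac12\chi(\min(Y_i,Y_j))+\xi_i+\xi_j .
\]
With $h_*=\sqrt{2\kappa_0\log N}$, it follows that $\min(Y_i,Y_j)\le U/2\le h_*+1$ throughout. Hence
\[
\chi(\min(Y_i,Y_j))\ge c\min\{\varphi(h_*+1),(\log L)^{-1/2}\}=N^{-\kappa_0-o(1)},
\]
and $U\le0$ on $[\Theta/4,\Theta]$. On this interval, $\chi(\min(Y_i,Y_j))\ge c/\sqrt{\log L}$. Therefore $U\le-c\Theta/\sqrt{\log L}$ on $[\Theta/2,\Theta]$.

By (\ref{m2}), some time in $[\Theta/2,\Theta]$ has $m^2\le CL^{-\delta}\log L$. At that time, apply the bound on $U$ to the highest unit of each sign. For one of the signs, all units have $Y_i\le-c\Theta/\sqrt{\log L}$, so their $R_i$ sum to at most $CL^{-\delta}\sqrt{\log L}$. This is trivially true if one sign is absent. The bound on $m$ controls the sum for the other sign. Thus $\sum_iR_i\le L^{-\delta/3}$, and $p_i\le Ck_iR_i$ proves the first claim. Finally, (\ref{fast}) and (\ref{m2}) give $|Y_i|\le C\Theta$, so $1/p_i\le C\Theta\sqrt{\log L}=o(\Omega)$.
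\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Choose $\delta$ with $\gamma-2\delta>\gamma'$, and put $t_1=\exp(L^{\gamma-2\delta})$. Starting at $t_0$, continue for as long as $t\le t_1$, the trajectory is regular, and every $d(1/p_i)/dt$ lies in $[\Omega/2,2\Omega]$. At $t_0$ and on this interval,
\[
k_i^2\asymp\log(L+t),\qquad k_{\max}\sum_jR_j\le C\sum_jp_j\le CL^{-\delta/4},\qquad \tau_i\le t_0+Ck_i^2/\Omega\le CL^{-\gamma+\delta}.
\]
Since $|\zeta_i(0)|\le CL^{-\gamma}\log L$, we obtain $|\zeta_i|k_i^2\le CL^{-\delta}$. Lemma~\ref{l3} applies and gives $d(1/p_i)/dt=(1+o(1))\Omega$. It also shows that $q_i$ and $\beta_i$ change by $O(L^{-\gamma+\delta})=o(\eps)$. All the conditions thus hold strictly, and the interval extends to $t_1$. Integration from $t_0$ proves (\ref{law}).

For $1\le t\le t_1$, (\ref{law}) implies $k_i\sim k_j$. When $\rho=O(\eps)$, it follows that
\[
p_{ij}(\rho)\le\Phi\big(-(k_i+k_j)/\sqrt{2+2\rho}\big)\le p_i^{3/2}.
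\]
Hence (\ref{cost}) becomes $N\Delta=m^2/2+(1+o(1))\sum_ip_i/k_i^2$. In particular,
\begin{equation}\label{left}
0<\Delta(t_1)\le1/t_1 .
\end{equation}
Since $J$ is nonincreasing, $T>t_1$.
\end{proof}

\subsection{Lifetime of the most active units}

The mean error could push the highest units of either sign down prematurely. The next lemma shows that it does not. The parameter $\delta$ in this lemma is separate from the one above.

\begin{lemma}\label{l5}
Let $\kappa>1$ and use the random initialization. For every sufficiently small $\delta>0$ there is an $\iota>0$ such that, with probability tending to one, the following holds for as long as the trajectory is regular and
\[
\theta\le\theta_*=\min\{N^{\kappa(1-5\delta)},\ \iota\Omega/\log L\}.
\]
One fixed unit has $p_i\ge1/2$ throughout, and at $\theta=\sqrt N$ we have $\Delta\le CN^{-1/(4\kappa)}$.
\end{lemma}

\begin{proof}
Choose $\delta$ small, then $\iota$ small compared with $\delta^2$, then a large constant $\theta_0$. Constants in $O(\cdot)$ do not depend on these choices. Put
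\[
\ell=\sqrt{2\log\max(\theta,\theta_0)},\quad S=\int_0^\theta m,\quad D_i=\int_0^\theta(1+\eta_i)\chi(Y_i),\quad Y_i^0=Y_i(0).
\]
We work up to the first time at which $|S|=\delta\ell$, and show in Step 4 that there is no such time. Until then, $\max_i|h_i|\le C\sqrt{\log L}$, $|\eta_i|\le C\iota$, and
\begin{equation}\label{rep}
Y_i=Y_i^0-D_i+\sigma_iS+O(\iota/\sqrt{\log L}).
\end{equation}
Indeed, the height bound and Lemma~\ref{l2} give (\ref{rep}), while (\ref{rep}) and Lemma~\ref{l1}(iii) keep the heights strictly within that bound. Each $D_i$ is increasing, and the error in (\ref{rep}) is $O(\iota/\ell)$.

We also need the initial counts. Let $Z(x)=(N/2)\Phi(-x/\sqrt\kappa)$, and define $x_*$ by $Z(x_*)=\log^3L$. For $x=O(\sqrt{\log L})$, the tail of $h_i(0)$ is $(1+o(1))\Phi(-x/\sqrt\kappa)$. Moreover, $H(h)-h=O(\varphi(h))$ for $h\ge0$. Chernoff bounds on a grid that is geometric in $Z$ show that, with probability tending to one,
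\begin{equation}\label{count}
\#\{i:\sigma_i=\pm1,\ Y_i^0>x\}=(1+O(\iota))Z(x),\qquad \ell(\theta_0)/2\le x\le x_*,
\end{equation}
for each sign separately. For $\theta\le\theta_*$, we have $Z((1+2\delta)\ell+3)\ge N^{\delta/2}$. At points $x=(1+O(\delta))\ell$, the derivative of $-\log Z$ is $(1+O(\delta))\ell/\kappa$. Thus every interval of length $\delta^2/\ell$ in $[(1-4\delta)\ell,(1+2\delta)\ell+3]$ contains initial values of both signs, and their number is of order $\delta^2Z(x)$ for $x$ in the interval.

\medskip\noindent\emph{Step 1: The two signs are balanced.}
Let $\tilde Y_i'=-\chi(\tilde Y_i)$ with $\tilde Y_i(0)=Y_i^0$. The signs are independent of these solutions. The sum $\sum_i\sigma_i\cR(\tilde Y_i)$ has mean zero, variance $O(N)$, and derivative $O(N)$. It is therefore $o(N)$ uniformly on $[0,\theta_0]$, with probability tending to one.

Let $A$ be a Lipschitz constant of $\chi$. Suppose that $|S|$ first reaches $e^{4A(\theta-\theta_0)}$ at some $\theta\le\theta_0$, say with $S>0$. On $[0,\theta_0]$, both $\eta_i$ and $\xi_i$ are $o(1)$, so Gronwall's inequality gives $|Y_i-\tilde Y_i-\sigma_iS|\le S/3+o(1)$ at that time. Every term $\sigma_i(\cR(Y_i)-\cR(\tilde Y_i))$ is then positive. The terms with $Y_i^0\ge0$, a fixed fraction of all terms, are bounded away from zero. Hence $S'=m<0$, a contradiction. Thus $|S|\le1$ on $[0,\theta_0]$.

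Since $d\cR/dY=p_i^2$ at $Y_i$, Lemma~\ref{l2} also gives
\[
m'=-\sum_ip_i^2\big((1+o(1))m+O(1)\big).
\]
On $[0,1]$ we have $\sum_ip_i^2\ge cN$. It follows that $|m|\le C$ for all $\theta\ge1$ under consideration.

\medskip\noindent\emph{Step 2: Units fall behind a sharp front.}
Fix $\theta\ge\theta_0$ and write $\ell=\ell(\theta)$. Over the whole past, $|S|\le\delta\ell$. We establish three facts.

(a) \emph{If $Y_i^0\ge(1+2\delta)\ell$, then $D_i(\theta)<1$.} While $D_i\le1$, we have $Y_i\ge(1+\delta)\ell-2$ and hence $\chi(Y_i)\le\theta^{-1-\delta}$.

(b) \emph{Let $u>0$ and $(u+\delta)^2<b\le1$ be fixed. If $Y_j^0-D_j\le u\ell$ at time $\theta-\theta^b$, then $Y_j(\theta)\le-\theta^b/\ell^2$.} Otherwise, (\ref{rep}) gives $-3\theta\le Y_j\le(u+\delta)\ell+1$ during this final interval of length $\theta^b$. There, $\chi(Y_j)\ge\theta^{-b'}$ for some $b'<b$. The first half of the interval brings $Y_j^0-D_j$ below $-\ell$. In the second half, $Y_j\le0$ and $\chi(Y_j)\ge c/\ell$. Thus $Y_j(\theta)\le-c\theta^b/\ell$, a contradiction.

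(c) \emph{If $Y_i^0\ge(1-3\delta)\ell$ and $D_i(\theta)\ge1$, then every unit $j$ of the same sign with $Y_j^0\le Y_i^0-\delta^2/\ell$ has $Y_j(\theta)\le-\theta^{1-11\delta}$.} While $D_i\le1$, we have $Y_i\ge(1-5\delta)\ell$. Consider the gap $\Gamma=(Y_i^0-D_i)-(Y_j^0-D_j)$. When $\delta^2/\ell\le\Gamma\le\ell/4$, (\ref{rep}) and $\chi\sim\varphi$ give
\[
\frac{d\Gamma}{dD_i}=\frac{(1+\eta_j)\chi(Y_j)}{(1+\eta_i)\chi(Y_i)}-1\ge(1-C\iota)e^{0.7\ell\Gamma}-1\ge\frac{\ell\Gamma}2 .
\]
So the gap reaches $\ell/4$ before $D_i$ reaches $1/2$. By (a), $Y_j^0-D_j\le0.8\ell$ from then on. The increase of $D_i$ from $1/2$ to $1$ takes time at least $c/\varphi((1-5\delta)\ell)\ge\theta^{1-10\delta}$. Now apply (b).

\medskip\noindent\emph{Step 3: Balance relates the two fronts.}
For each sign, let $X_\pm$ be the largest $Y_i^0$ among units of that sign with $D_i\ge2$. These fronts are nondecreasing in time. By (a), and by (b) with $u=1-2\delta$ and $b=1$, they lie in $[(1-3\delta)\ell,(1+2\delta)\ell]$.

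We evaluate $Q_\pm=\sum_{\sigma_i=\pm1}q_iR_i$ in three parts. A unit above the front has $R_i=Y_i^0\pm S+O(1)$. By (\ref{count}), the excesses $Y_i^0-X_\pm$ of these units sum to at most $2\int_{X_\pm}^{x_*}Z+O(\log^4L)=O(Z(X_\pm))$. The units at the front or within $\delta^2/\ell$ below it contribute $O(\delta^2\ell Z(X_\pm))$. By (c), all remaining units contribute at most
\[
CN\theta^{-1+11\delta}\le N\theta^{-(1+3\delta)^2/\kappa}\le Z(X_\pm).
\]
This is where $\kappa>1$ is needed. Altogether,
\[
Q_\pm=(1+O(\delta^2))\,Z(X_\pm)\,(X_\pm\pm S).
\]
By Step 1, $Q_+-Q_-=O(1)$. Taking logarithms gives
\begin{equation}\label{front}
\ell\,(X_+-X_-)=2\kappa S/\ell+O(\delta^2).
\end{equation}

\medskip\noindent\emph{Step 4: The shift $S$ stays small.}
Suppose that $|S|=\delta\ell$ first holds at $\theta_2$, say with $S>0$. Let $\theta_1$ be the last earlier time at which $S=\delta\ell/2$. By Step 1, $\theta_1>\theta_0$. Put $\ell_1=\ell(\theta_1)$, $X=X_+(\theta_1)$, and
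\[
\theta_3=\min\{\theta_2,\ \theta_1+1/\varphi(X)\}.
\]
On $[\theta_1,\theta_3]$, we have $S\ge\delta\ell_1/2$ and $\ell=(1+O(\delta))\ell_1$.

A positive-sign unit with $Y_i^0\ge X+2\delta^2/\ell_1$ has $D_i(\theta_1)<1$. Otherwise, (c) applied to a unit with initial value in $(X,X+\delta^2/\ell_1]$ would contradict the definition of $X$. After $\theta_1$, such a unit has $Y_i\ge X-3+\delta\ell_1/2$ while $D_i\le2$. Its $D_i$ therefore increases by less than one in time $1/\varphi(X)$. Hence
\begin{equation}\label{stuck}
X_+(\theta_3)\le X+2\delta^2/\ell_1 .
\end{equation}

If $\theta_3=\theta_2$, then (\ref{front}) says that $\ell_1(X_+-X_-)$ has increased by $\kappa\delta+O(\delta^2)$. This contradicts (\ref{stuck}), since $X_-$ is nondecreasing. Otherwise, take a negative-sign unit with $Y_j^0\in[X+1,X+2]$. While $D_j\le2$, it has $\ell_1/2\le Y_j\le X+3-\delta\ell_1/2$. It therefore reaches $D_j=2$ within time $1/\varphi(X)$. Then $X_-(\theta_3)\ge X+1$, which contradicts (\ref{front}) and (\ref{stuck}).

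\medskip
Thus $|S|<\delta\ell$ throughout. By (\ref{count}), some unit has $Y_i^0\ge(1+2\delta)\ell(\theta_*)$. By (a) and (\ref{rep}), its height stays positive. At $\theta=\sqrt N$, fact (b) and (\ref{count}) give
\[
\sum_ip_i\le CN\ell^2/\theta+CZ((1-2\delta)\ell)\le CN^{1-1/(4\kappa)}.
\]
Since $|m|\le C$, the bound on $\Delta$ follows from (\ref{cost}) and (\ref{price}).
\end{proof}

\subsection{The escape time}

\begin{proof}[Proof of Theorem~\ref{t2}(a)]
Theorem~\ref{t1} gives the lower bound. Keep the notation of its proof, with $\kappa_0=\kappa$ and $\delta$ arbitrarily small. Let $t_2=\exp(L^{\gamma+2\delta})$, and suppose that $T>t_2$.

With probability tending to one, some unit $i_*$ has $\zeta_{i_*}\ge cL^{-\gamma-\delta}$ at all regular times $t\ge t_1$. If $\gamma=(1-\nu)/2$, take a unit with $\zeta_i(0)\ge\sqrt{N/L}$ and use Lemma~\ref{l1}(i). Otherwise, $\gamma=1-\nu(1+\kappa)<(1-\nu)/2$. Lemma~\ref{l5}, with a small enough parameter, then provides a unit with $\tau_i\ge L^{-\gamma-\delta}$. For small $\delta$, this dominates $|\zeta_i(0)|$, and Lemma~\ref{l1}(i) applies again.

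We claim that on $[t_1,t_2]$ the trajectory is regular and all units satisfy
\begin{equation}\label{late}
p_i\le t_1^{-1/4},\qquad\tau_i\le3L^{-\gamma/2}.
\end{equation}
While this holds, $cL^{\gamma-2\delta}\le k_i^2\le CL^{\gamma+2\delta}$. Lemma~\ref{l3} applies, because $\Omega\ge cL^{2\gamma}$. It shows that $q_i$ and $\beta_i$ change by $O(L^{-\gamma/2+\delta})=o(\eps)$, so regularity cannot fail first.

To reach the first bound in (\ref{late}), $p_i$ must double from $t_1^{-1/4}/2$. By (\ref{deep}), this takes time at least $t_1^{1/4}L^{-3}$. By Lemma~\ref{l1}(v), $J$ would meanwhile decrease by at least $ct_1^{-1/4}L^{-4}>1/t_1$. This contradicts (\ref{left}) and $T>t_2$.

Once $\tau_i\ge L^{-\gamma/2}$, we have $\zeta_ik_i^2\to\infty$, so $d\log(1/p_i)/d\tau_i\le-\Omega$. Hence $\tau_i$ can grow by at most a further $CL^{\gamma+2\delta}/\Omega\le L^{-\gamma/2}$. The claim follows.

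By (\ref{deep}), $p_{i_*}$ increases whenever $k_{i_*}^2\ge CL^{\gamma+\delta}$. Therefore $p_{i_*}\ge\exp(-CL^{\gamma+\delta})$ on $[t_1,t_2]$. This gives $\tau_{i_*}(t_2)>1$, contradicting (\ref{late}). Thus $T\le t_2$.
\end{proof}

Above the critical width, some units may stay active for a long time. We control the trajectory by a gradient inequality, following {\L}ojasiewicz's method for bounding the length of a gradient flow \cite{Loj}.

\begin{lemma}\label{l6}
For each fixed $K$, on a regular trajectory with $t\le L^K$,
\[
\Delta\le Cg^2+Cg\,\Omega^{-1/2}\log L .
\]
\end{lemma}

\begin{proof}
Let $I=\{i:h_i\le\log L\}$ and $W=\sum_{i\in I}q_i(R_i/p_i)G_i$. By Lemma~\ref{l1}(iv) and (v), $|W|\le CNg\,\Omega^{-1/2}\log L$. It suffices to prove $N\Delta+W\le CNg^2$. We expand this expression using (\ref{cost}) and (\ref{G}).

The covariance terms total at most $C\eps\sum_ip_i(1+\tau_i)$. For those in $W$, use $R_i\varphi_i/p_i\le p_i$ and Lemma~\ref{l1}(ii). For those in $N\Delta$, use the same lemma together with
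\[
\sum_{i,j}\min(p_i,p_j)\frac{|\alpha_i\alpha_j|}{M^2}\le\sum_ip_i\sum_j\frac{\alpha_j^2}{M^2}\le C\eps^2\sum_ip_i .
\]

Apart from terms containing $m$, a unit in $I$ therefore contributes at most
\[
q_i^2(V_i/2-R_i\psi_i)-q_i\zeta_i(p_i-R_i\varphi_i/p_i)+C\eps p_i(1+\tau_i).
\]
This is at most $Cp_i^2$, by (\ref{margin}), $\zeta_i\ge\tau_i/2-\eps$, and $k_i^2\le C\log L$. A unit outside $I$ contributes at most $q_i^2V_i/2-q_i\zeta_ip_i+C\eps p_i(1+\tau_i)\le Cp_i^2$. By Lemma~\ref{l1}(v), these contributions sum to at most $CNg^2$.

The remaining terms are $m^2/2+m\sum_{i\in I}\sigma_iq_iR_i$. If $I$ contains every unit, they equal $-m^2/2$. Otherwise, take $j\notin I$. Then $g\ge c/\sqrt N$, and (\ref{G}) gives $|m|\le2|G_j|+L^{-9}\le Cg\sqrt{N/\Omega}$. Also $\sum_{i\in I}R_i\le CN\bar p\log L\le CNg\log L$. Since $\sqrt{N/\Omega}\log L\to0$, these terms are again at most $CNg^2$.
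\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(b)]
Take $c_0\le\nu/(12\kappa)$. Choose the parameter in Lemma~\ref{l5} so small that $N^{\kappa(1-5\delta)}\ge\Omega$. Suppose that $T>L^K$, where $K\ge2$ is chosen below.

We first show that the trajectory is regular up to $L^K$. At time $\sqrt N/\Omega\le\eps^3$, we have $\Lambda=o(\eps)$, and Lemma~\ref{l5} gives $\Delta\le C\eps^3$. By Lemma~\ref{l6},
\[
\frac1g\le\frac C{\sqrt\Delta}+\frac{C\log L}{\sqrt\Omega\,\Delta}.
\]
Since $g\,dt=-d\Delta/g$, the further length traveled while $\Delta\ge L^{-2K}$ is at most $C\eps^{3/2}+C\Omega^{-1/2}\log^2L=o(\eps)$. By Cauchy--Schwarz, the length traveled after that and before time $L^K$ is at most $L^{-K/2}$. By (\ref{length}), regularity persists.

Lemma~\ref{l5} now provides a unit $i$ with positive height at time $\iota/\log L$ and with $\tau_i\ge\iota/(2\log L)$ from then on. Whenever its height is negative, Lemma~\ref{l1} gives $\zeta_i-2r_i\ge\tau_i/4$. Hence there is a constant $K_1$, independent of $K$, such that $k_i^2\ge K_1\log L$ implies
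\[
G_i/p_i\ge-|m|+\tau_ik_i/4-C/k_i\ge-|m|+1/k_i .
\]
In that case, Lemma~\ref{l1}(iii) gives $\dot Y_i\ge-2\Omega|m|$. Regularity gives $R_j\le CMp_j$ for every $j$, and so $\int_0^{L^K}|m|\,dt\le CM\sum_j\tau_j\le L$. Therefore
\[
Y_i\ge H\big(-\sqrt{K_1\log L}\,\big)-2\Omega L .
\]
It follows that $p_i\ge L^{-K_2}$ up to time $L^K$, with $K_2>0$ independent of $K$. The choice $K=K_2+2$ gives $\tau_i(L^K)>\sqrt N$, contradicting $\bar\tau\le\eps$.
\end{proof}

\section{Conclusions}

We have shown that, in a Gaussian model with a large input mean, noise-free error backpropagation can switch off every unit of a ReLU layer before any of them has learned a linear target. For $\kappa>1$, random initialization, and widths $L^\nu$ with $0<\nu<1/2$, the escape time is stretched-exponential, with an explicit exponent, below the width $L^{1/(1+\kappa)}$, and polynomial above it. The analysis concerns the gradient flow of the expected cost and the time needed to outperform the zero output. Finite step sizes, convergence after the escape, and the critical width for $\kappa\le1$ are not treated here.

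\end{document}
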